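\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern, dsfont}
\usepackage[round]{natbib}
\usepackage[french, english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\one{\mathds{1}}
\newcommand\Esp{\mathbb{E}}
\newcommand\Rset{\mathbb{R}}
\newcommand\dd{\mathrm{d}}
\newcommand\Srot{\hat{S}^{\rm rot}}

\begin{document}

\begin{center}
  \Large\textsc{Integration of bounded monotone functions:\\
    How precisely must the sample size be known?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\selectlanguage{french}

{\bf Résumé.}
Nous déterminons ce que perd une méthode de Monte Carlo non
séquentielle, pour l'intégration d'une fonction monotone bornée,
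lorsque l'on sait seulement que la taille de l'échantillon sera
comprise entre $N$ et~$\rho N$. La constante minimax asymptotique de
l'erreur~$L^p$ est calculée pour tous $p$ et~$\rho$. Elle cesse de
croître en~$\rho=2$. À partir de ce seuil, une même méthode sans
biais, qui ne dépend pas de~$N$, est asymptotiquement minimax pour
toutes les pertes convexes paires. Ces résultats découlent d'un
théorème de classe complète non asymptotique.

{\bf Mots-clés.}
Intégration monotone, méthodes extensibles, variable de contrôle,
classe complète, suite de de~Bruijn--Erd\H{o}s

\medskip \selectlanguage{english}

{\bf Abstract.}
We determine how much a nonsequential Monte Carlo method loses, in
integrating a bounded monotone function, when the sample size is only
known to lie between $N$ and~$\rho N$. The asymptotic minimax constant
of the $L^p$~error is computed for all $p$ and~$\rho$. It stops
increasing at~$\rho=2$. From that threshold on, a single unbiased
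method, which does not depend on~$N$, is asymptotically minimax for all
even convex losses. These results follow from a non-asymptotic complete
class theorem, which also describes, up to one evaluation, all the
error curves that can be achieved while the sample size doubles.

\bigskip

\section{Introduction}
\label{sec:intro}

Let $F$ be the set of non-decreasing functions from $[0,1]$ to~$[0,1]$.
We want to estimate $S(f)=\int_0^1 f(x)\,\dd x$, for $f\in F$, from the
values of~$f$ at $n$~random points chosen without looking at~$f$. When
each value comes from a long simulation, $n$~is often known only
roughly when the first points are chosen: the computation may be cut
short, or more time may become available.

For a given~$n$, \cite{kiefer57} showed that the best deterministic
method has maximal error $1/(2(n+1))$. \cite{novak92} proved that
nonsequential Monte Carlo methods cannot improve on the order~$1/n$,
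whereas sequential ones can. \cite{basak22} obtained the lower bound
$1/(32n^2)$ for the maximal mean-squared error of nonsequential
methods, and analyzed two unbiased ones. The first uses i.i.d.\ points
and a control variate, and has maximal variance $1/(12n)$. The second
uses $n$ equal strata, and has maximal variance $1/(4n^2)$.

These two methods differ in another respect: the first can be stopped
at any time, while the second needs to know~$n$ before it draws a
point. This suggests asking what knowledge of~$n$ is worth, and how
precise it has to be. We answer the question for every $L^p$~error. For
$p=2$, if one sequence of points must serve for all $n\in[N,\rho N]$,
the smallest constant~$C$ in a mean-squared error bound $C/n^2$ tends,
as $N\to\infty$, to
\begin{equation}\label{eq:intro}
  \frac1{32}\left(\ln\rho+\Bigl(1-\frac\rho2\Bigr)
    \Bigl(\frac{2+\rho}{\rho^2}\Bigr)^{1/3}\right)^{-3}
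  \ \text{ if } \rho\le 2,
  \qquad
  \frac{1}{32\ln^3 2}\ \text{ if } \rho\ge2 .
\end{equation}
Thus, knowing the sample size within a factor of two is asymptotically
no better than not knowing it at all. We prove that this holds for
every even convex loss, and that unbiased methods attain all these
constants.

The closest earlier work on sequences of points is that of
\cite{debruijn49}. They proved that the longest arc cut by the first
$n$ terms of a sequence on a circle of length one satisfies
$\limsup\, n\cdot(\text{length})\ge1/\ln2$, with equality for
$\log_2(2i-1) \bmod 1$. We borrow this sequence, and the idea of
following the arcs while their number doubles. Later work treats
extreme arc lengths more precisely \citep{boshernitzan09}, over a
finite horizon \citep{ramos26,brethouwer26}, or for groups of
consecutive arcs \citep{korsky26}. Monte Carlo errors depend on all the
lengths, through power sums in the $L^p$ case. \cite{drobot81} studied
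these sums for Kronecker and random sequences. \cite{luschgy15} proved
that greedily nested quantizers achieve the optimal rate, and
\cite{owen16} gave constraints on the sample sizes at which extensible
equal-weight rules can be rate-optimal. Our main tool,
Lemma~\ref{lem:forest}, compares whole lists of lengths at all stages
simultaneously. We have not found it in the literature.

Section~\ref{sec:bound} bounds the error of an arbitrary method from
below in terms of a bisection scheme. Section~\ref{sec:rot} shows that
an unbiased method attains this bound with one more evaluation.
Sections~\ref{sec:log} and~\ref{sec:narrow} deal with $\rho\ge2$ and
$\rho<2$ respectively, and Section~\ref{sec:con} compares the resulting
constants.

\section{A lower bound over a range of sample sizes}
\label{sec:bound}

An \emph{extensible method} consists of random points $X_1,X_2,\ldots$
in~$[0,1]$, which do not depend on~$f$, and of estimators
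\begin{equation*}
  \hat S_n(f)=\varphi_n\bigl(\omega,f(X_1),\ldots,f(X_n)\bigr),
  \qquad n\ge1,
\end{equation*}
where $\omega$ is the underlying random outcome and the $\varphi_n$ are
measurable. It is unbiased if $\Esp\,\hat S_n(f)=S(f)$ for all $n$ and
$f\in F$. A \emph{loss} is an even convex function
$\ell:\Rset\to[0,\infty)$, and the maximal risk is
\begin{equation*}
  R_\ell(\hat S_n)=\sup_{f\in F}\,
  \Esp\,\ell\bigl(\hat S_n(f)-S(f)\bigr).
\end{equation*}
For $\ell=|\cdot|^p$, $1\le p<\infty$, we write
$e_p(\hat S_n)=R_\ell(\hat S_n)^{1/p}$. To each loss we associate
\begin{equation*}
  \Phi_\ell(y)=\int_{-y/2}^{y/2}\ell(u)\,\dd u,\qquad y\ge0 .
\end{equation*}
This function is convex and~$C^1$, since $\Phi_\ell'(y)=\ell(y/2)$. For
a function~$\Phi$ and a finite list~$P$ of non-negative numbers, we put
$\Phi[P]=\sum_{y\in P}\Phi(y)$, counting repetitions.

For a probability vector $x=(x_M,\ldots,x_{2M-1})$ and $M\le m\le 2M$,
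let
\begin{equation*}
  Q_m(x)=\Bigl(\frac{x_M}2,\frac{x_M}2,\ldots,
  \frac{x_{m-1}}2,\frac{x_{m-1}}2,\;x_m,\ldots,x_{2M-1}\Bigr).
\end{equation*}
This list has $m$ entries. Let $B_M$ be the set of probability vectors
such that
\begin{equation*}
  x_M\ge x_{M+1}\ge\cdots\ge x_{2M-1}\ge x_M/2 .
\end{equation*}
For $x\in B_M$, one goes from $Q_m(x)$ to $Q_{m+1}(x)$ by bisecting a
largest entry.

\begin{theorem}\label{th:lower}
  For any extensible method and any $M\ge2$, there exists $x\in B_M$
  such that, for all losses~$\ell$ and all $M\le m\le 2M$,
  \begin{equation*}
    R_\ell(\hat S_{m-1})\;\ge\;\Phi_\ell[Q_m(x)] .
  \end{equation*}
\end{theorem}

The same vector~$x$ serves for all losses and all sample sizes in the
range. This comes from the following property of nested partitions.

\begin{lemma}\label{lem:forest}
  Let $P_M$ be a list of $M$ non-negative numbers with sum one. For
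  $M\le m<2M$, let $P_{m+1}$ be obtained from~$P_m$ by splitting one
  entry into two non-negative parts. Then there exists $x\in B_M$ such
  that
  \begin{equation}\label{eq:dom}
    \Phi[Q_m(x)]\le\Phi[P_m]
    \quad\text{for all $M\le m\le2M$ and all convex $\Phi\in C^1[0,1]$.}
  \end{equation}
\end{lemma}

\begin{proof}
  We use two consequences of the monotonicity of~$\Phi'$. If
  $0\le c\le a$ and $0\le b\le 1-a$, then
  \begin{equation}\label{eq:ex1}
    \Phi(a)+\Phi(b+c)\;\le\;\Phi(a+b)+\Phi(c).
  \end{equation}
  If $0\le a\le c\le1$ and $(\theta_i)$ is a probability vector, then
  integrating $\sum_i\theta_i\Phi'(\theta_iy)\le\Phi'(y)$ over $[a,c]$
  gives
  \begin{equation}\label{eq:ex2}
    \Phi(a)+\sum_i\Phi(\theta_ic)\;\le\;\Phi(c)+\sum_i\Phi(\theta_ia).
  \end{equation}

  Represent the splittings by a forest of $M$ binary trees, whose roots
  are the entries of~$P_M$. Each node has a size, and the node that is
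  split between $P_k$ and~$P_{k+1}$ receives the label~$k$. There are
  $M$ internal nodes, and labels increase away from the roots.
  Conversely, any such labelled forest defines lists
  $P_M,\ldots,P_{2M}$. A modification of the forest is called an
  improvement if it increases none of the numbers~$\Phi[P_m]$.

  Suppose that some root, of size~$c$, is a leaf. Then some internal
  node is not a root, so there is a root with an internal child. Let
  $k$ be the label of this root, $a$~the size of that child, and
  $b$~the size of the other child. Detach the subtree of the first
  child, rescale it to size $\max(a,c)$, and let it replace the
  isolated root, keeping its labels. (If $a=0$, use equal proportions
  at each of its splits.) Put a leaf of size $\min(a,c)$ in the place
  of the detached subtree, so that the root labelled~$k$ now has size
  $b+\min(a,c)$. The effect on~$P_m$ is as follows.
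  \begin{itemize}
  \item For $m\le k$, the entries $a+b$ and~$c$ become $b+\min(a,c)$
    and $\max(a,c)$. Nothing changes if $c\ge a$, and \eqref{eq:ex1}
    applies otherwise.
  \item For $m>k$, the subtree contributed entries $\theta_ia$ for some
    probability vector~$(\theta_i)$. These entries and~$c$ become
    $\theta_i\max(a,c)$ and $\min(a,c)$. Nothing changes if $c\le a$,
    and \eqref{eq:ex2} applies otherwise.
  \end{itemize}
  We have therefore made an improvement, and the number of internal
  roots has grown by one. After finitely many such steps all $M$ roots
  are internal, and hence no other node is. By convexity, making the
  two children of each root equal is a further improvement.

  Taking for $x_k$ the size of the root labelled~$k$, we see that the
  compact set of probability vectors satisfying~\eqref{eq:dom} is not
  empty. Choose in it a vector~$x$ that minimizes $\sum_kx_k^2$. If
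  $j<k$ and $x_j<x_k$, exchanging these two coordinates only affects
  the lists with $j<m\le k$, and is an improvement by~\eqref{eq:ex2}.
  We may thus assume that $x$ is non-increasing. Suppose finally that
  $x_M>2x_{2M-1}$. In every $Q_m(x)$, the pieces of~$x_M$ are then
  larger than those of~$x_{2M-1}$. Since $\Phi'$ is non-decreasing,
  transferring a small mass from $x_M$ to~$x_{2M-1}$ is an improvement.
  It strictly decreases $\sum_kx_k^2$, which is impossible. Hence
  $x\in B_M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
  We begin with the standard device of averaging over integrands, here
  $f_t=\one_{(t,1]}$ with $t$ uniform in~$[0,1]$. The points
  $X_1,\ldots,X_{m-1}$ cut $[0,1]$ into $m$ intervals, possibly
  degenerate. Let $P_m$ be the list of their lengths. For
  fixed~$\omega$, the estimate $\hat S_{m-1}(f_t)$ is constant while
  $t$ stays inside one of them, and $S(f_t)=1-t$. The integral
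  of~$\ell$ over an interval of length~$y$ is at least $\Phi_\ell(y)$,
  because $\ell(u)$ is a non-decreasing function of~$|u|$. Therefore
  \begin{equation*}
    R_\ell(\hat S_{m-1})
    \;\ge\;\Esp\int_0^1\ell\bigl(\hat S_{m-1}(f_t)-1+t\bigr)\,\dd t
    \;\ge\;\Esp\,\Phi_\ell[P_m].
  \end{equation*}
  For each~$\omega$, Lemma~\ref{lem:forest} provides a vector
  $\xi(\omega)\in B_M$ satisfying~\eqref{eq:dom}. It can be chosen
  measurably, since $B_M$ is compact and \eqref{eq:dom} is a closed
  condition on $(x,P_M,\ldots,P_{2M})$. The set~$B_M$ and the functions
  $x\mapsto\Phi_\ell[Q_m(x)]$ are convex. By Jensen's inequality,
  $x=\Esp\,\xi$ has the required property.
\end{proof}

\section{Rotated sampling with a control variate}
\label{sec:rot}

Let $z_1,z_2,\ldots$ be distinct points of the circle
$\Rset/\mathbb{Z}$, and let $G_n$ be the list of the lengths of the $n$
arcs cut by $z_1,\ldots,z_n$. Draw $U$ uniformly in~$[0,1)$, and set
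$X_i=z_i+U \bmod 1$. For a given~$n$, let $X_{(1)}<\cdots<X_{(n)}$ be
the first $n$ points in increasing order, and put $X_{(0)}=X_{(n)}-1$
and $X_{(n+1)}=X_{(1)}+1$. Define
\begin{equation}\label{eq:rot}
  \Srot_n(f)\;=\;\frac12+\sum_{i=1}^n
  \frac{X_{(i+1)}-X_{(i-1)}}{2}\,\bigl(f(X_{(i)})-X_{(i)}\bigr).
\end{equation}
This combines the random rotation of \cite{cranley76}, trapezoidal
weights on random points \citep{yakowitz78}, and the control variate of
\cite{basak22}, whose estimator is recovered for $n=1$. For equal arcs
and a step function~$f$, the computation below is the classical one for
subtractive dithering \citep[see, e.g.,][]{benbasat21}.

\begin{theorem}\label{th:rot}
  The method~\eqref{eq:rot} is unbiased and, for all $n\ge1$ and all
  losses~$\ell$,
  \begin{equation*}
    R_\ell(\Srot_n)\;=\;\Phi_\ell[G_n].
  \end{equation*}
  Every unit step function attains this risk.
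\end{theorem}

Given $x\in B_M$, choose $z_1,\ldots,z_M$ so that the arcs have lengths
$x_M,\ldots,x_{2M-1}$, take their midpoints in this order as the next
$M$ points, and continue arbitrarily. Then $G_m=Q_m(x)$ for
$M\le m\le2M$. We call this a \emph{bisection method}. By
Theorems~\ref{th:lower} and~\ref{th:rot}, with $M=N+1$, these unbiased
methods form a complete class up to one evaluation.

\begin{corollary}\label{cor:complete}
  For any extensible method, biased or not, and any $N\ge1$, there is a
  bisection method such that $R_\ell(\Srot_{n+1})\le R_\ell(\hat S_n)$
  for all $N\le n\le2N+1$ and all losses~$\ell$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{th:rot}]
  Denote the weights in~\eqref{eq:rot} by~$W_i$. By telescoping, for
  $0\le k\le n$,
  \begin{equation*}
    \sum_{i=1}^nW_iX_{(i)}=\frac{X_{(1)}+X_{(n)}}2,\qquad
    \sum_{i>k}W_i=\frac{1+X_{(1)}+X_{(n)}}2-\frac{X_{(k)}+X_{(k+1)}}2 .
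  \end{equation*}
  Let $f$ be a unit step function with its jump at $t\in[0,1]$. Almost
  surely, $X_{(k)}<t<X_{(k+1)}$ for some $0\le k\le n$, and then
  \begin{equation*}
    \Srot_n(f)-S(f)=t-\frac{X_{(k)}+X_{(k+1)}}2=\sigma_n(t-U).
  \end{equation*}
  Here $\sigma_n(z)$ is the signed displacement of
  $z\in\Rset/\mathbb{Z}$ from the midpoint of the arc that contains it.
  On an arc of length~$y$, the function $\sigma_n$ increases with slope
  one from $-y/2$ to~$y/2$. Since $t-U$ is uniform on the circle,
  \begin{equation}\label{eq:saw}
    \Esp\,\sigma_n(t-U)=0,\qquad
    \Esp\,\ell\bigl(\sigma_n(t-U)\bigr)=\Phi_\ell[G_n].
  \end{equation}

  Any $f\in F$ can be written as $\int_0^1\one_{\{f>s\}}\,\dd s$, where
  $\one_{\{f>s\}}$ is a unit step function with its jump at some
  $t(s)\in[0,1]$. The error is an affine function of~$f$, so Fubini's
  theorem gives
  \begin{equation}\label{eq:layer}
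    \Srot_n(f)-S(f)=\int_0^1\sigma_n\bigl(t(s)-U\bigr)\,\dd s
    \qquad\text{almost surely.}
  \end{equation}
  The theorem now follows from~\eqref{eq:saw} and Jensen's inequality.
\end{proof}

\begin{remark}\label{rem:iid}
  If the $z_i$ are i.i.d.\ uniform and independent of~$U$, then the
  $X_i$ are i.i.d.\ uniform. Conditioning on the~$z_i$ shows that
  \eqref{eq:rot} is unbiased, with maximal variance
  $\frac1{12}\Esp\sum_{y\in G_n}y^3=1/(2(n+1)(n+2))$. This is the
  distortion of a quantizer with random thresholds \citep{goyal11}. The
  order $n^{-2}$ thus requires no knowledge of~$n$, and our question is
  about the constant.
\end{remark}

\section{Wide ranges: logarithmic sampling}
\label{sec:log}

The \emph{logarithmic method} is~\eqref{eq:rot} with the
de~Bruijn--Erd\H{o}s points $z_i=\log_2(2i-1)\bmod1$. Its error will be
compared with the random variable
\begin{equation*}
  Z=\frac{2^{T}\,V}{4\ln2},
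\end{equation*}
where $T$ and $V$ are independent, and uniform on $[0,1]$ and $[-1,1]$
respectively.

\begin{theorem}\label{th:log}
  Let $\ell$ be any loss. The logarithmic method satisfies
  \begin{equation}\label{eq:log-up}
    \sup_{n\ge1}\;\sup_{f\in F}\;
    \Esp\,\ell\Bigl(n\bigl(\Srot_n(f)-S(f)\bigr)\Bigr)
    \;\le\;\Esp\,\ell(Z).
  \end{equation}
  Conversely, for any extensible method and any $N\ge1$,
  \begin{equation}\label{eq:log-low}
    \max_{N\le n\le2N}\;\sup_{f\in F}\;
    \Esp\,\ell\Bigl(n\bigl(\hat S_n(f)-S(f)\bigr)\Bigr)
    \;\ge\;\Esp\,\ell\Bigl(\frac{N}{N+2}\,Z\Bigr).
  \end{equation}
\end{theorem}

The method in~\eqref{eq:log-low} may be biased and tailored to both
$\ell$ and~$N$. Asymptotically, it still does no better than the
logarithmic method, which is unbiased and depends on neither. For power
losses the constant is
\begin{equation}\label{eq:moments}
  \Esp|Z|^p=\frac{2^p-1}{4^p\,p\,(p+1)\,(\ln2)^{p+1}} .
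\end{equation}

\begin{proof}
  Write $\Phi=\Phi_\ell$ and
  $\Psi(y)=\int_{1/2}^1\Phi(uy)\,u^{-2}\,\dd u$. The function $\Psi$ is
  convex and vanishes at zero, so $\Psi(y)/y$ is non-decreasing. The
  variable $2^{T-1}$ has density $1/(u\ln2)$ on $[1/2,1]$. Given that
  it equals~$u$, the variable $Z$ is uniform on a centered interval of
  length $u/\ln2$. Hence
  \begin{equation*}
    \Esp\,\ell(Z)=\Psi(1/\ln2).
  \end{equation*}
  Note also that, for $s>0$, the function associated with the loss
  $\ell(s\,\cdot)$ is $y\mapsto\Phi(sy)/s$.

  Each odd integer in $[1,2n-1]$ is the odd part of exactly one integer
  in $[n,2n-1]$. The points $z_1,\ldots,z_n$ are therefore
  $\log_2n,\ldots,\log_2(2n-1)$ modulo one, in some order, and the arcs
  have lengths $\int_k^{k+1}\dd s/(s\ln2)$ for $n\le k<2n$. By
  Theorem~\ref{th:rot} and Jensen's inequality, the maximal risk for
  the loss $\ell(n\,\cdot)$ is
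  \begin{equation*}
    \frac1n\sum_{k=n}^{2n-1}
    \Phi\Bigl(\int_k^{k+1}\frac{n\,\dd s}{s\ln2}\Bigr)
    \;\le\;\frac1n\int_n^{2n}\Phi\Bigl(\frac{n}{s\ln2}\Bigr)\,\dd s
    \;=\;\Psi(1/\ln2).
  \end{equation*}
  This proves~\eqref{eq:log-up}.

  For the converse, put $M=N+1$, take $x\in B_M$ from
  Theorem~\ref{th:lower}, and let
  \begin{equation*}
    r=\max_{N\le n\le2N}\;\sup_{f\in F}\;
    \Esp\,\ell\Bigl((n+2)\bigl(\hat S_n(f)-S(f)\bigr)\Bigr).
  \end{equation*}
  For real $s\in[M,2M)$, the integer $n=\lfloor s\rfloor-1$ lies in
  $[N,2N]$ and $s\le n+2$. Theorem~\ref{th:lower}, applied to the loss
  $\ell(s\,\cdot)$, gives
  \begin{equation*}
    r\;\ge\;\frac1s\sum_{y\in Q_{\lfloor s\rfloor}(x)}\Phi(sy).
  \end{equation*}
  Integrate this inequality against $\dd s/s$ over $[M,2M)$. The entry
  $x_k$ is whole for $s<k+1$ and halved afterwards, so it contributes
  \begin{align*}
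    \int_M^{k+1}\frac{\Phi(sx_k)}{s^2}\,\dd s
    +\int_{k+1}^{2M}\frac{2\,\Phi(sx_k/2)}{s^2}\,\dd s
    &=\int_{(k+1)/2}^{k+1}\frac{\Phi(sx_k)}{s^2}\,\dd s\\
    &=\frac{\Psi\bigl((k+1)x_k\bigr)}{k+1}.
  \end{align*}
  Let $H=\sum_{k=M}^{2M-1}1/(k+1)$, so that $H\le\ln2$. Since
  $\sum_kx_k=1$, Jensen's inequality yields
  \begin{equation*}
    r\ln2\;\ge\;\sum_{k=M}^{2M-1}\frac{\Psi\bigl((k+1)x_k\bigr)}{k+1}
    \;\ge\;H\,\Psi(1/H)\;\ge\;\ln2\cdot\Psi(1/\ln2).
  \end{equation*}
  Thus $r\ge\Esp\,\ell(Z)$. Applying this to the loss
  $\ell(\frac N{N+2}\,\cdot)$ gives~\eqref{eq:log-low}, because
  $\frac N{N+2}(n+2)\le n$ for $n\ge N$.
\end{proof}

\section{Narrow ranges: optimal error curves}
\label{sec:narrow}

Fix $1\le p<\infty$, and put $q=2^{-p}$ and
$c_p=\frac12(p+1)^{-1/p}$. For $\ell=|\cdot|^p$ we have
$\Phi_\ell(y)=c_p^p\,y^{p+1}$. In particular, $n$ equal arcs give the
error $c_p/n$, familiar from uniform quantization, which is our
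benchmark for a known sample size.

Consider a sequence $v=(v_M,\ldots,v_{2M})$ with decrements
$d_m=v_m-v_{m+1}$. We call it a \emph{critical curve} if
$v_{2M}=q\,v_M$ and
\begin{equation}\label{eq:crit}
  d_M\ge\cdots\ge d_{2M-1}\ge\frac q2\,d_M>0,\qquad
  \sum_{m=M}^{2M-1}\Bigl(\frac{d_m}{1-q}\Bigr)^{1/(p+1)}=1 .
\end{equation}
Its \emph{corners} are the indices $M\le m<2M$ such that
$d_{m-1}>d_m$, with the convention $d_{M-1}=2d_{2M-1}/q$. Up to one
evaluation, the critical curves are exactly the error curves that
cannot be improved.

\begin{theorem}\label{th:curves}
  Let $M\ge2$.
  \begin{enumerate}
  \item[(i)] For every critical curve~$v$, some unbiased extensible
    method satisfies $e_p(\hat S_m)^p=c_p^p\,v_m$ for all
    $M\le m\le2M$.
  \item[(ii)] For every extensible method, some critical curve~$v$
    satisfies $e_p(\hat S_{m-1})^p\ge c_p^p\,v_m$ for all
    $M\le m\le2M$.
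  \item[(iii)] For every extensible method and every critical
    curve~$v$, the inequality $e_p(\hat S_{m-1})^p\ge c_p^p\,v_m$ holds
    at some corner $m$ of~$v$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  We have $\Phi_\ell[Q_m(x)]=c_p^p\,D_m(x)$, where
  \begin{equation}\label{eq:D}
    D_m(x)=q\sum_{k<m}x_k^{p+1}+\sum_{k\ge m}x_k^{p+1}.
  \end{equation}
  This sequence is determined by the relations
  $D_m-D_{m+1}=(1-q)\,x_m^{p+1}$ and $D_{2M}=qD_M$. The critical curves
  are therefore exactly the sequences $(D_m(x))$ with $x\in B_M$.
  Claims (i) and~(ii) follow from Theorems~\ref{th:rot}
  and~\ref{th:lower}.

  For (iii), write $v_m=D_m(x^*)$ with $x^*\in B_M$. Put
  $a_k=(x_k^*)^{-p}$ for $M\le k<2M$, and $a_{M-1}=q\,a_{2M-1}$. The
  weights $w_m=a_m-a_{m-1}$, $M\le m<2M$, are non-negative, and
  positive exactly at the corners of~$v$. Their sum is
  $(1-q)a_{2M-1}>0$. By~\eqref{eq:D}, the coefficient of $x_k^{p+1}$ in
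  $\sum_mw_mD_m(x)$ is
  \begin{equation*}
    (a_k-a_{M-1})+q\,(a_{2M-1}-a_k)=(1-q)\,a_k .
  \end{equation*}
  Jensen's inequality then gives, for every $x\in B_M$,
  \begin{equation*}
    \sum_mw_mD_m(x)
    =(1-q)\sum_kx_k^*\Bigl(\frac{x_k}{x_k^*}\Bigr)^{p+1}
    \;\ge\;1-q\;=\;\sum_mw_mv_m .
  \end{equation*}
  Hence $D_m(x)\ge v_m$ at some corner. It remains to take for~$x$ the
  vector of Theorem~\ref{th:lower}.
\end{proof}

We can now treat any set of candidate sample sizes
$A=\{n_0<\cdots<n_J\}$ with $n_0\ge2$ and $n_J<2n_0$. Put
$n_{J+1}=2n_0$ and
\begin{equation}\label{eq:Gamma}
  \Gamma_p(A)=(1-q)^{\frac1p}
  \left(\sum_{j=0}^J(n_{j+1}-n_j)^{\frac p{p+1}}
    \bigl(n_j^{-p}-n_{j+1}^{-p}\bigr)^{\frac1{p+1}}\right)^{-\frac{p+1}p}.
\end{equation}
For $1\le\rho\le2$, put also
\begin{equation*}
  \gamma_p(\rho)=\Bigl(\frac{1-q}p\Bigr)^{\frac1p}
  \left(\ln\rho+(2-\rho)^{\frac p{p+1}}
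    \Bigl(\frac{\rho^{-p}-q}p\Bigr)^{\frac1{p+1}}\right)^{-\frac{p+1}p}.
\end{equation*}

\begin{theorem}\label{th:price}
  Some unbiased extensible method satisfies
  $n\,e_p(\hat S_n)=c_p\,\Gamma_p(A)$ for all $n\in A$, and every
  extensible method satisfies
  \begin{equation*}
    \max_{n\in A}\;n\,e_p(\hat S_{n-1})\;\ge\;c_p\,\Gamma_p(A).
  \end{equation*}
  Moreover, for all $1\le\rho\le\infty$,
  \begin{equation}\label{eq:price}
    \lim_{N\to\infty}\;\inf\;\sup_{N\le n\le\rho N}\;n\,e_p(\hat S_n)
    \;=\;c_p\,\gamma_p\bigl(\min(\rho,2)\bigr),
  \end{equation}
  whether the infimum is taken over all extensible methods or over the
  unbiased ones.
\end{theorem}

For $p=2$, the square of this limit is~\eqref{eq:intro}.

\begin{proof}
  Let $M=n_0$ and $C=\Gamma_p(A)^p$. Let $v$ be the piecewise linear
  interpolant of $s\mapsto Cs^{-p}$ at $n_0,\ldots,n_{J+1}$, restricted
  to the integers. Then $v_{2M}=qv_M$. By convexity, the decrements are
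  non-increasing and lie between $Cp(2M)^{-p-1}$ and $CpM^{-p-1}$,
  whose ratio is~$q/2$. The definition~\eqref{eq:Gamma} makes the sum
  in~\eqref{eq:crit} equal to one. Thus $v$ is a critical curve, and
  its corners belong to~$A$. The first two claims follow from parts (i)
  and~(iii) of Theorem~\ref{th:curves}.

  Suppose that $\rho<2$, and let $A_N$ be the set of integers in
  $[N,\rho N]$. By these two claims, both infima in~\eqref{eq:price}
  lie between $\frac N{N+1}\,c_p\,\Gamma_p(A_N+1)$ and
  $c_p\,\Gamma_p(A_N)$. For either set, a term of the sum
  in~\eqref{eq:Gamma} with $j<J$ equals
  $p^{1/(p+1)}/n_j+O(N^{-2})$. These terms add up to
  $p^{1/(p+1)}\ln\rho+o(1)$. The last term tends to
  $(2-\rho)^{p/(p+1)}(\rho^{-p}-q)^{1/(p+1)}$. Both bounds therefore
  converge to $c_p\,\gamma_p(\rho)$.

  For $\rho\ge2$, Theorem~\ref{th:log} shows that the limit is
  $(\Esp|Z|^p)^{1/p}$, which equals $c_p\,\gamma_p(2)$
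  by~\eqref{eq:moments}.
\end{proof}

Finally, we measure the cost of betting on a single sample size.

\begin{corollary}\label{cor:bet}
  For each~$N$ take an extensible method, and suppose that
  $N^2e_2(\hat S_N)^2\to1/12$. Then, for $1\le\rho\le2$ and
  $n=\lfloor\rho N\rfloor$,
  \begin{equation*}
    \liminf_{N\to\infty}\;n^2e_2(\hat S_n)^2
    \;\ge\;\frac{\rho^2(7-3\rho)}{48}.
  \end{equation*}
  Equality holds for the bisection method that starts from $N$ equal
  arcs.
\end{corollary}

\begin{proof}
  Take $M=N+1$ and $x$ from Theorem~\ref{th:lower}, and put $y_k=Mx_k$.
  These numbers have mean one and lie in $[0,2]$. With $p=2$
  in~\eqref{eq:D}, the hypothesis gives
  \begin{equation*}
    0\;\le\;\frac1M\sum_k(y_k-1)^2(y_k+2)\;=\;M^2D_M(x)-1\;\le\;o(1).
  \end{equation*}
  Hence $\frac1M\sum_k|y_k^3-1|\to0$, and
  $M^2D_{n+1}(x)\to1-\frac34(\rho-1)$. The bound follows from
  $e_2(\hat S_n)^2\ge D_{n+1}(x)/12$. For equal arcs,
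  Theorem~\ref{th:rot} and~\eqref{eq:D} give the same limit.
\end{proof}

\section{Discussion}
\label{sec:con}

Relative to the variance $1/(12n^2)$ available for a known sample size,
an uncertainty ratio~$\rho$ costs the following factor.
\begin{center}
  \begin{tabular}{c|ccccc}
    $\rho$ & $1$ & $1.1$ & $1.25$ & $1.5$ & $\ge2$\\ \hline
    $\gamma_2(\min(\rho,2))^2$ & $1$ & $1.043$ & $1.085$ & $1.116$ & $1.126$
  \end{tabular}
\end{center}
Complete ignorance thus costs $12.6\%$, and about a third of this is
already paid at $\rho=1.1$. By contrast, Corollary~\ref{cor:bet} shows
that a method that is asymptotically optimal at~$N$ loses at least a
factor $343/243\approx1.41$ at $14N/9$.

The logarithmic method has variance at most $0.0939/n^2$ for every~$n$.
For all $n\ge2$, this is below the maximal variances of both methods of
\cite{basak22}, which answers in the negative their question of whether
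these are optimal among unbiased methods. It is also below the squared
error of Kiefer's rule for $n\ge2$. In comparison, i.i.d.\ points with
the estimator~\eqref{eq:rot} give the constant $1/2$
(Remark~\ref{rem:iid}). Stratified sampling with nested strata and one
point per stratum cannot do better than $1/(4\ln^22)\approx0.52$, by
Theorem~4.1 of \cite{basak22} and the de~Bruijn--Erd\H{o}s bound.

Our unbiasedness and risk statements assume that the sample size does
not depend on the sample. However, \eqref{eq:layer} shows that the error
of the logarithmic method is almost surely at most $1/(2n\ln2)$ for all
$n$ at once, so this last bound holds under any stopping rule.

Two questions remain open. Corollary~\ref{cor:complete} is limited to
one doubling, and other schemes appear over longer ranges: if the only
candidate sizes are $N$ and~$3N$, one should trisect. We do not know the
minimax constant for a general sparse set of sizes. Nor do we know what
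uncertainty about~$n$ costs for the sequential methods of
\cite{novak92}.

\end{document}
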